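\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the BOLT Theorem for\\ Trace Estimation of Matrix Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The trace of a large symmetric matrix can be estimated from its compression to a random subspace. This is the basis of the BOLT method of Yeon, Ghosal, and Anitescu, whose main theorem gives the mean, the exact variance, and a tail bound for the estimator. Earlier derivations of the variance rest on fourth moments of random unit vectors, zonal polynomials, isotropic tensors, or representation theory. We give a shorter derivation that uses only the spectral theorem and Parseval's identity. It evaluates no integral and solves no linear system. The variance appears as the product of two squared Frobenius norms divided by the dimension of the space of traceless symmetric matrices. The same argument identifies all the isotropic probe distributions for which the formula is valid. Orthonormalized Gaussian probes qualify, while Rademacher probes in general do not.
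\end{abstract}

\section{Introduction}

Log-determinants and divergences between Gaussian distributions can be written as $\tr f(A)$ for a symmetric $n\times n$ matrix $A$. When $f(A)$ is too expensive to form, its trace is estimated by averaging random quadratic forms \cite{girard,hutchinson}, each evaluated by Lanczos quadrature \cite{ucs}.

The BOLT method of Yeon, Ghosal, and Anitescu \cite{bolt} draws $b$ orthonormal probes at a time. Its main guarantee \cite[Theorem~2.1]{bolt} has three parts: unbiasedness, an exact variance formula, and a Hoeffding bound. The variance formula accounts for nearly all of the proof. It is also what explains the accuracy of the method on nearly flat spectra.

Our aim is to reach that formula with as little work as possible. This note makes three contributions.

(1) We prove the variance formula from one identity, Lemma~\ref{lem:key}, whose proof has two steps. Diagonalizing shows that the variance is a constant times a squared norm. Summing over an orthonormal basis gives the constant.

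(2) We deduce all three parts of the theorem without relying on any cited result (Theorem~\ref{thm:main}). The assumptions in \cite{bolt} that $A$ is positive semidefinite and that $f$ is convex and twice continuously differentiable are not needed.

(3) We settle what must be assumed about the probe block $V$. The statement in \cite{bolt} specifies orthonormal columns and $\E[VV^T]=\frac bn I$, while its proof takes $V$ to be Haar distributed. The weaker condition suffices for the mean and the tail bound, but not for the variance. Section~\ref{sec:general} gives a counterexample and a necessary and sufficient condition.

\subsection{Related Works and Connections}

\paragraph{Trace Estimation.}
Wimmer, Wu, and Zhang \cite{wwz} studied Haar-distributed orthonormal probes before \cite{bolt}, and showed that they minimize the worst-case variance among linear, nonadaptive, unbiased estimators. The proof in \cite{bolt} first finds the variance of one quadratic form from the fourth moments of the uniform distribution on the sphere. It then passes to a block using the correlation $-1/(n-1)$ between the forms of two different columns, which it states without proof.

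\paragraph{Moments of Random Projections.}
The variance formula is equivalent to the known second moments of a uniformly random projection. These can be assembled from joint moments of the entries of a Haar matrix, as in Perry \cite[Appendix~A]{perry} and \cite[Lemma~6.2]{summing}. Ehler and Gr\"af \cite{eg} obtain them from zonal polynomials; see also \cite[Theorem~2.4]{beg}. Elesedy and Zaidi \cite[Lemma~22]{ez} quote the classification of isotropic tensors of order four and solve for three coefficients.

The shortest earlier route we know, and the closest to ours, is Schur orthogonality; see Guo \cite{guo} for a recent account. In that route one shows that the traceless symmetric matrices form an irreducible representation of the orthogonal group, concludes from Schur's lemma that the covariance operator is scalar, and finds the scalar by taking a trace. We keep the last step, in the form of Parseval's identity, and replace the first two by the expansion of a single square. Table~\ref{tab:routes} summarizes the comparison.

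\begin{table}[ht]
\centering\small
\caption{Derivations of the variance formula.}
\label{tab:routes}
\begin{tabular}{lll}
\toprule
Source & Rests on & Remaining work\\
\midrule
\cite{bolt} & sphere moments, column correlation & two variance expansions\\
\cite{perry,summing} & joint moments of Haar entries & sums over index patterns\\
\cite{eg,beg} & zonal polynomials & expansion in traces\\
\cite{ez} & classification of isotropic tensors & a $3\times3$ linear system\\
\cite{guo} & irreducibility, Schur's lemma & one trace\\
This note & spectral theorem & one square, one trace\\
\bottomrule
\end{tabular}
\end{table}

Neither the formula nor the statement of Lemma~\ref{lem:key} is new, and the ingredients are classical. Conway, Hardin, and Sloane \cite{chs} represent subspaces as points on a sphere of traceless symmetric matrices, as we do below. Our first step is the quadratic case of the familiar fact that an invariant polynomial of a symmetric matrix is a symmetric polynomial of its eigenvalues. Our contribution is the short proof obtained by combining them.

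\subsection{Notation}\label{sec:notation}

Throughout, $n\ge2$ and $1\le b\le n$. Real symmetric $n\times n$ matrices carry the inner product $\ip{B}{C}=\tr(BC)$, and $\|\cdot\|$ is the associated Frobenius norm. Those of trace zero form a subspace $\cH$ of dimension
\[
d=\frac{n(n+1)}2-1=\frac{(n-1)(n+2)}2 .
\]
The traceless part of a symmetric matrix $F$ is $F_0=F-\frac1n(\tr F)I$.

A \emph{probe} is a random matrix $V\in\R^{n\times b}$ with $V^TV=I_b$. It is \emph{isotropic} if $\E[VV^T]=\frac bnI$. It is \emph{invariant} if $Q^TVV^TQ$ has the same law as $VV^T$ for every fixed orthogonal $Q$. A Haar-distributed probe is invariant. So is any orthonormalization of a standard Gaussian matrix $Z\in\R^{n\times b}$, because $VV^T=Z(Z^TZ)^{-1}Z^T$ and $Q^TZ$ has the same law as $Z$.

\subsection{The Estimation Error as an Inner Product}\label{sec:error}

For a symmetric matrix $F$ and a probe $V$, put
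\[
W=\frac nb\,VV^T-I .
\]
Since $VV^T$ is an orthogonal projection of trace $b$, the matrix $W$ lies in $\cH$ and its norm is not random:
\begin{equation}\label{eq:norm}
\|W\|^2=\frac{n^2}{b}-2n+n=\frac{n(n-b)}{b}.
\end{equation}
Because $\ip{I}{W}=0$, the error of the block estimate of $\tr F$ is
\begin{equation}\label{eq:error}
\frac nb\tr(V^TFV)-\tr F=\ip{F}{W}=\ip{F_0}{W}.
\end{equation}
The probe is isotropic exactly when $\E W=0$.

\section{Block-Orthonormal Trace Estimation}\label{sec:main}

The following theorem contains \cite[Theorem~2.1]{bolt}, with the hypothesis on the probe made explicit in each part. As in that paper, the quadratic forms are taken to be evaluated exactly. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[Mean, Variance, and Tails of the Block Estimator]\label{thm:main}
Let $A\in\R^{n\times n}$ be symmetric, and let $f$ be any real function defined on its eigenvalues $\lambda_1,\dots,\lambda_n$. Given independent copies $V_1,\dots,V_q$ of a probe $V$, set
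\[
X(V)=\frac nb\tr\bigl(V^Tf(A)V\bigr),\qquad \widehat T=\frac1q\sum_{j=1}^qX(V_j).
\]
\begin{enumerate}
\item If $V$ is isotropic, then $\E[X(V)]=\tr f(A)$. Every invariant probe is isotropic. When $b=n$, we have $X(V)=\tr f(A)$ identically.

\item If $V$ is invariant, then
\begin{equation}\label{eq:var}
\Var[X(V)]=\frac{2n}{b(n+2)}\Bigl(1-\frac{b-1}{n-1}\Bigr)
\Bigl(\sum_{i=1}^nf(\lambda_i)^2-\frac1n\bigl(\tr f(A)\bigr)^2\Bigr).
\end{equation}
For every probe, $\Var[\widehat T]=\Var[X(V)]/q$.

\item Suppose that $V$ is isotropic and $\ell_{\min}\le X(V)\le\ell_{\max}$ almost surely. Put $L=\ell_{\max}-\ell_{\min}$. Then, for $\varepsilon>0$,
\[
\mathbb P\bigl(|\widehat T-\tr f(A)|\ge\varepsilon\bigr)\le2\exp(-2q\varepsilon^2/L^2),
\]
where the right side is read as $0$ if $L=0$. Consequently, for $0<\delta<1$, the bound $|\widehat T-\tr f(A)|\le L\sqrt{\ln(2/\delta)/(2q)}$ holds with probability at least $1-\delta$.
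\end{enumerate}
\end{theorem}

The reason for \eqref{eq:var} is that the squared norm of $W$ is shared equally, on average, among the $d$ directions of $\cH$.

\begin{lemma}[Equal Variance in Every Direction]\label{lem:key}
Let $W$ be a bounded random element of $\cH$ such that $Q^TWQ$ has the same law as $W$ for every orthogonal $Q$. Then $\E W=0$, and
\[
\E\ip{C}{W}^2=\frac{\|C\|^2\;\E\|W\|^2}{d}\qquad\text{for all }C\in\cH .
\]
\end{lemma}

In view of \eqref{eq:norm} and \eqref{eq:error}, the variance is therefore $\kappa\,\|f(A)_0\|^2$, where
\begin{equation}\label{eq:kappa}
\kappa=\frac{\|W\|^2}{d}=\frac{n(n-b)}{b}\cdot\frac{2}{(n-1)(n+2)}
=\frac{2n}{b(n+2)}\Bigl(1-\frac{b-1}{n-1}\Bigr).
\end{equation}

\begin{remark}
In \cite{bolt}, the denominator $n+2$ comes from the moments of the sphere, and the denominator $n-1$ comes from the correlation between columns. Here they arrive together as the two factors of $2\dim\cH$. The block size enters only through the deterministic norm \eqref{eq:norm}, so the case $b=1$ does not have to be treated first.
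\end{remark}

\section{Probes Without Orthogonal Invariance}\label{sec:general}

The BOLT algorithm also allows orthonormalized Rademacher probes, so it is natural to ask whether isotropy alone implies \eqref{eq:var}. It does not. Take $n=2$, $b=1$, $f(\lambda)=\lambda$, and $V=(z_1,z_2)^T/\sqrt2$ with independent uniform signs $z_1,z_2$. This probe is isotropic, and
\[
A=\begin{pmatrix}1&0\\0&0\end{pmatrix}\ \text{gives}\ X(V)=1,
\qquad
A=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}\ \text{gives}\ X(V)=1+z_1z_2 .
\]
The variances are $0$ and $1$. Both matrices have eigenvalues $1$ and $0$, for which \eqref{eq:var} gives $1/2$. Under isotropy alone, the formula is thus neither an upper nor a lower bound.

The next result says what remains true. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}[Range of Validity of the Variance Formula]\label{prop:general}
Let $V$ be an isotropic probe. For symmetric $F$, write $\sigma^2(F)=\Var[\frac nb\tr(V^TFV)]$. If $Q$ is a Haar orthogonal matrix, then
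\[
\E_Q\,\sigma^2(QFQ^T)=\kappa\|F_0\|^2 .
\]
Moreover, the following are equivalent:
\begin{enumerate}
\item[(a)] $\sigma^2(F)=\kappa\|F_0\|^2$ for every positive semidefinite $F$;
\item[(b)] $\sigma^2(F)\le\kappa\|F_0\|^2$ for every positive semidefinite $F$;
\item[(c)] the entries of $VV^T$ have the same joint second moments as for a Haar probe.
\end{enumerate}
When these conditions hold, \eqref{eq:var} holds for every $A$ and $f$.
\end{proposition}

Averaging over $Q$ is the symmetrization used in \cite{wwz}. Condition (c) says that the law of $VV^T$ is a cubature measure of strength two \cite[Definition~2.4]{breger}. For uniform distributions on finite sets, the implication from (c) to (a) corresponds to \cite[Lemma~5.3]{misawa}.

\section{Conclusion}

The error of a block-orthonormal trace estimate is the inner product of a fixed traceless matrix with a random one of known norm. Under orthogonal invariance the random matrix has the same variance in every direction, and dividing its squared norm by the dimension gives the BOLT formula. Unbiasedness and the tail bound need only isotropy. For an isotropic probe, the variance formula holds for all matrices exactly when the projection $VV^T$ has the Haar second moments.

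\appendix

\section{Proofs of Theoretical Results}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:key}}

\begin{proof}
Permutation matrices are orthogonal, so the diagonal entries of $W$ are exchangeable. Hence $\E W_{ii}=\mu$ and $\E[W_{ii}W_{jj}]=\alpha+\gamma\delta_{ij}$ for some constants $\mu,\alpha,\gamma$.

Write $C\in\cH$ as $Q\diag(c_1,\dots,c_n)Q^T$ with $Q$ orthogonal. Then $\ip{C}{W}=\sum_ic_i(Q^TWQ)_{ii}$ has the same law as $\sum_ic_iW_{ii}$. Since $\sum_ic_i=0$,
\[
\E\ip{C}{W}=\mu\sum_ic_i=0,\qquad
\E\ip{C}{W}^2=\alpha\Bigl(\sum_ic_i\Bigr)^2+\gamma\sum_ic_i^2=\gamma\|C\|^2 .
\]
The first identity holds for all $C\in\cH$, so $\E W=0$. Summing the second over an orthonormal basis $C_1,\dots,C_d$ of $\cH$ gives
\[
\gamma d=\E\sum_{k=1}^d\ip{C_k}{W}^2=\E\|W\|^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $F=f(A)$ and $W=\frac nbVV^T-I$. By \eqref{eq:error}, the error $Y=X(V)-\tr F$ equals $\ip{F_0}{W}$.

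\emph{Part 1.} Isotropy means $\E W=0$, which gives $\E Y=0$. If $V$ is invariant, Lemma~\ref{lem:key} applies to $W$, so $V$ is isotropic. If $b=n$, then $W=0$ by \eqref{eq:norm}.

\emph{Part 2.} Lemma~\ref{lem:key} with $C=F_0$ gives $\Var[X(V)]=\E Y^2=\kappa\|F_0\|^2$, with $\kappa$ as in \eqref{eq:kappa}. This is \eqref{eq:var}, since $\|F_0\|^2=\tr(F^2)-\frac1n(\tr F)^2$. Independence gives $\Var[\widehat T]=\Var[X(V)]/q$.

\emph{Part 3.} This is Hoeffding's inequality \cite{hoeffding}, which \cite{bolt} quotes. For completeness we include the standard proof \cite[Chapter~2]{blm}. If $L=0$, then $Y=\E Y=0$ almost surely, so assume $L>0$. The function $\psi(t)=\ln\E e^{tY}$ has $\psi(0)=\psi'(0)=0$, and $\psi''(t)$ is the variance of $Y$ under the probability measure with density $e^{tY-\psi(t)}$. As $Y$ stays within $L/2$ of a fixed point, $\psi''\le L^2/4$. Thus $\psi(t)\le t^2L^2/8$ for all real $t$. For either sign, Markov's inequality with $t=4\varepsilon/L^2$ gives
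\[
\mathbb P\bigl(\pm(\widehat T-\tr F)\ge\varepsilon\bigr)\le e^{q\psi(\pm t)-qt\varepsilon}\le e^{-2q\varepsilon^2/L^2}.
\]
Adding the two bounds proves the first claim. Taking $\varepsilon=L\sqrt{\ln(2/\delta)/(2q)}$ proves the second.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:general}}

\begin{proof}
By \eqref{eq:error} and isotropy, $\sigma^2(F)=\E\ip{F_0}{W}^2$. Take $Q$ independent of $V$. The matrix $Q^TWQ$ satisfies the hypothesis of Lemma~\ref{lem:key} and has the same norm as $W$. Hence
\[
\E_Q\,\sigma^2(QFQ^T)=\E\ip{F_0}{Q^TWQ}^2=\kappa\|F_0\|^2 .
\]

Every $C\in\cH$ is the traceless part of the positive semidefinite matrix $C+\|C\|I$. So (a) is equivalent to
\begin{equation}\label{eq:form}
\E\ip{C}{W}^2=\kappa\|C\|^2\qquad\text{for all }C\in\cH,
\end{equation}
and (b) is equivalent to the same statement with $\le$. Taking $C=f(A)_0$ in \eqref{eq:form} gives \eqref{eq:var} for every $A$ and $f$.

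Clearly (a) implies (b). Assume (b), and extend any unit vector $C_1\in\cH$ to an orthonormal basis $C_1,\dots,C_d$. The $d$ numbers $\E\ip{C_k}{W}^2$ are each at most $\kappa$, and their sum is $\|W\|^2=\kappa d$. Each therefore equals $\kappa$, which proves \eqref{eq:form}.

Finally, a Haar probe satisfies \eqref{eq:form} by Lemma~\ref{lem:key}. By polarization, \eqref{eq:form} holds for $V$ exactly when $W$ has the same covariance as in the Haar case. Since $VV^T=\frac bn(I+W)$ and $\E W=0$ in both cases, this is condition (c).
\end{proof}

\end{document}
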